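# How Rotation-Equivariant Can Max Pooling Be? Optimal Windows on the Square Grid

Claude

*Autonomous unpublished manuscript*

## Abstract

Rotation equivariant U-Nets are widely used in image restoration, and their accuracy is measured by how the equivariance error decays with the mesh size $h$. The known bound is $O(h^2)$ for convolution, but only $O(h)$ for $2\times2$ max pooling. In this paper, we ask how much of the first-order term can be removed by choosing a better pooling window. Let $G$ bound the gradient of the features. For arbitrary angles, we prove that every window has worst-case error greater than $Gh/8$, whatever its size and shape, and that the constant $1/8$ is sharp. For the group of $t$ rotations, we determine the best coefficient of $Gh$ among windows of radius at most $R$. It is $0$ for $t\in\{1,2,4\}$, of order $R^{-1}$ for $t\in\{3,6,8,12\}$, and $R^{-1/3+o(1)}$ for every other $t$. The same rates hold if each orientation channel has its own window. Consequently, max pooling over a bounded physical region can reach the $O(h^2)$ accuracy of convolution exactly when $t\in\{1,2,3,4,6,8,12\}$.

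## 1. Introduction

Rotation equivariant networks share filters among $t$ orientations, so that rotating the input rotates the output. On a square grid this property is only approximate, and a line of work has bounded the error in terms of the mesh size $h$ [1, 2, 3].

Liu, Fu, Xie and Meng [3] extended this analysis to the U-Nets used in self-supervised denoising. They bound the error of $2\times2$ max pooling by $2\sqrt2\,Gh$, one order worse than the bound for convolution. The first-order term then persists in their bound for the complete network.

A square window is plainly not round, so it is natural to blame its shape. This raises two issues. First, a large digital disc looks rounder than a square, and one may hope that its error tends to zero at all angles. Second, a network with $t$ orientations may only need a window with $t$-fold symmetry. Rounding a well-chosen regular $t$-gon to the grid gives such a window approximately, but the resulting exponent deteriorates as $t$ grows.

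This study resolves both issues. The main contributions are as follows.

- We find the exact error floor at arbitrary angles. Every window has first-order coefficient greater than $1/8$, and suitable digital discs come arbitrarily close to $1/8$.
- We find the optimal exponent for every finite rotation group. Outside the exact cases, only the exponents $1$ and $1/3$ occur. For example, at $t=32$ the regular polygon construction gives $R^{-1/7}$, while our window gives $R^{-1/3+o(1)}$, and no window has a better exponent.
- We carry the lower bounds over to complete U-Nets of any depth, and we list the groups for which max pooling can be second-order accurate.

## 2. Related Work and Prior Knowledge

### 2.1. Equivariance Error of Pooling

**Error bounds.** Upper bounds for discretized equivariant convolutions and networks appear in [1, 2, 4]. The closest work is [3], which gives an upper bound for one fixed pooling window. We know of no earlier lower bound that holds for all windows.

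**Design of pooling layers.** Edixhoven et al. [5] give the condition under which subsampling commutes with quarter turns. Smets et al. [6] treat max pooling over a general set as a morphological convolution in the continuous domain. Alias-free U-Nets [7] modify the sampling layers to obtain translation equivariance. These works do not optimize a window for angles that fail to preserve the grid.

### 2.2. Lattice Polygons

Digital approximations of circles and of the Euclidean distance have been optimized within particular families, such as neighbourhood sequences [8] and chamfer masks [9]. Approximate embeddings of finite sets in $\mathbb Z^2$ are studied in [10]; our regular polygon construction is the standard pigeonhole argument of that subject.

The convex hull of the lattice points in a disc of radius $R$ has order $R^{2/3}$ vertices and misses area of order $R^{2/3}$ [11, 12]. Its *average* distance from the circle is therefore of order $R^{-1/3}$. Approximating the normal direction by a short lattice vector is a standard device in that literature, and we use it too. Equivariance concerns the *largest* deviation, however, and Theorem 1 shows that for discs this deviation never tends to zero.

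### 2.3. Prior Knowledge about Diophantine Approximation

Besides the theorems of Dirichlet and Minkowski, we use three published results.

**Divisor bound.** A nonzero Gaussian integer $g$ has $O_\eta(|g|^\eta)$ divisors, for every $\eta>0$.

**Roth's theorem [13].** If $\xi$ is a real irrational algebraic number and $\eta>0$, then $|x\xi+y|\ge c_{\xi,\eta}\max(|x|,|y|)^{-1-\eta}$ for all $(x,y)\in\mathbb Z^2\setminus\{0\}$.

**Quantitative non-divergence** (Kleinbock and Margulis [14, Theorem 5.2 with Lemma 3.1 and Proposition 3.2]). For every $m$ and $\rho>0$ there are $C,\gamma_0>0$ with the following property. Let $\Gamma\subset\mathbb R^m$ be a lattice, and let $J:\mathbb R\to GL_m(\mathbb R)$ have affine entries. Suppose that every nonzero subgroup $\Delta\subset\Gamma$ satisfies
$$\sup_{|\tau|<1}\operatorname{covol}(J(\tau)\Delta)\ge\rho,$$
where covolume is taken in the linear span. Then, for every $\eta>0$, the set of $\tau\in(-1,1)$ for which $J(\tau)\Gamma$ has a nonzero vector shorter than $\eta$ has measure at most $C\eta^{\gamma_0}$.

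## 3. Optimal Pooling Windows

We first reduce the equivariance error to a geometric quantity. We then state the results for one pooling layer and for the complete network. All proofs are in the supplementary material.

### 3.1. Notations and Concepts

We identify the plane with $\mathbb C$, and write $u_\varphi=e^{i\varphi}$ and $\langle z,w\rangle=\operatorname{Re}(z\bar w)$. The rotation group is $S=\{\omega^k\}$, where $\omega=e^{2\pi i/t}$. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $t$, and on $\eta$ when it occurs.

As in [1, 3], a feature map consists of samples of a smooth function $e:\mathbb C\times S\to\mathbb R$. A rotation $B\in S$ acts by
$$\pi_B[e](x,A)=e(B^{-1}x,B^{-1}A).$$

**Windows.** A *window* $W$ is a finite subset of a translate of $\mathbb Z[i]$ with at least two points. Its radius is $\max_{w\in W}|w|$, and its support function is
$$s_W(\varphi)=\max_{w\in W}\langle w,u_\varphi\rangle .$$
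The usual $2\times2$ window is $\{(\pm1\pm i)/2\}$.

**Max pooling.** For a family $\mathcal W=(W_A)_{A\in S}$, with one window for each orientation, define
$$M[e](x,A)=\max_{w\in W_A}e(x+hw,A).$$
The stride only selects the points $x$ at which this function is stored. We rotate the output through this latent function, as is done for convolution layers, so the error below excludes any later resampling. Our lower bounds are attained at the centre of rotation, where no resampling is needed.

**Error coefficients.** Put $P_k=\omega^k\operatorname{conv}W_{\omega^{-k}}$ and
$$\varepsilon(\mathcal W)=\max_{k,l}\|s_{P_k}-s_{P_l}\|_\infty .$$
For a single window and arbitrary angles, put
$$\delta(W)=\max s_W-\min s_W .$$

**Lemma 1.** *Assume that the windows have radius at most $R$, that $\|\nabla e\|\le G$, and that $\|\nabla^2e\|\le H$. Then for all $B\in S$,*
$$|M[\pi_Be]-\pi_B[Me]|\le\varepsilon(\mathcal W)\,Gh+HR^2h^2 .$$
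*For some affine $e$ and some $A,B$, the left side at $(0,A)$ equals $\varepsilon(\mathcal W)Gh$. For scalar images, a single window $W$ and arbitrary rotations, the same statements hold with $\delta(W)$ in place of $\varepsilon(\mathcal W)$.*

Thus $\varepsilon$ and $\delta$ are the exact first-order coefficients. We write $E_t(R)$ for the infimum of $\varepsilon(\mathcal W)$ over all families of radius at most $R$.

### 3.2. Equivariance of Max Pooling

We begin with arbitrary angles.

**Theorem 1.** *Every window satisfies $\delta(W)>1/8$. For every $\eta>0$, some digital disc $W=\{z\in\mathbb Z[i]:|z|\le\rho\}$ satisfies $\delta(W)<1/8+\eta$.*

Geometrically, the boundary of a convex lattice polygon cannot wind around an annulus of width $1/8$ while staying inside it, and it can do so for every larger width. Since the $2\times2$ window has $\delta=(\sqrt2-1)/2$, no redesign improves on it by more than the factor $4(\sqrt2-1)\approx1.66$.

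For a finite group the floor disappears.

**Theorem 2.** *Fix $t$ and let $R$ be sufficiently large.*

1. *If $t\in\{1,2,4\}$, then $E_t(R)=0$.*
2. *If $t\in\{3,6,8,12\}$, then $E_t(R)\asymp R^{-1}$.*
3. *For every other $t$, there is a constant $C_t$ such that for all $\eta>0$,*
$$R^{-1/3}(\log R)^{-C_t}\lesssim E_t(R)\lesssim R^{-1/3+\eta}.$$
*For $t\in\{5,10,16,20,24\}$, the upper bound also holds with $\eta=0$.*

*All upper bounds are attained by one window in $\mathbb Z[i]$, shared by all orientations.*

The cases are governed by the degree $d=[\mathbb Q(i,\omega):\mathbb Q(i)]$. Rounding a regular polygon gives $R^{-1/(d-1)}$. This has the optimal exponent for $d=2$ and $d=4$. For larger $d$, Theorem 2 improves on it by using polygons with many short turns.

**Corollary 1.** *Allow any windows of physical radius at most $1$, that is, $R=1/h$. The least worst-case error over feature maps with $\|\nabla e\|\le G$ is $O(Gh^2)$ if $t\in\{1,2,3,4,6,8,12\}$. For every other $t$, it is $\gtrsim Gh^{4/3}(\log(1/h))^{-C_t}$ as $h\to0$.*

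### 3.3. Analysis of the Complete U-Net

A cascade of stride-2 max pooling layers with windows $W^{(1)},\dots,W^{(m)}$ is a single max pooling layer with the *total window*
$$W^{(1)}+2W^{(2)}+\dots+2^{m-1}W^{(m)} .$$
Depth therefore does not avoid the lower bounds.

**Corollary 2.** *Consider a U-Net with ReLU activations, odd filter sizes, bilinear upsampling, and max pooling over arbitrary windows shared by all channels. Let its total window have radius at most $R$. There are rotation equivariant filters for which:*

1. *some affine input with gradient norm $G$ has equivariance error greater than $Gh/8$ at some angle;*
2. *some such input has error at least $E_t(R)\,Gh$ at an angle $2\pi k/t$.*

**Remark.** The first statement does not involve $t$. Hence no choice of windows, depth or number of orientations removes the first-order term from a bound that covers all filters and all angles, such as the one in [3].

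## 4. Examples

Let the convex hull of a window have vertices $(\pm a,\pm b)$ and $(\pm b,\pm a)$, where $0<b\le a$. On $[0,\pi/4]$ its support function is $a\cos\varphi+b\sin\varphi$. By symmetry,
$$\varepsilon=\Big|a-\frac{a+b}{\sqrt2}\Big|\quad(t=8),\qquad \delta=\sqrt{a^2+b^2}-\min\Big\{a,\frac{a+b}{\sqrt2}\Big\}.$$
Table 1 evaluates these formulas.

| Window | $(a,b)$ | $\varepsilon$ for $t=8$ | $\delta$ (all angles) |
|---|---|---|---|
| $2\times2$ | $(1/2,1/2)$ | 0.207 | 0.207 |
| $3\times3$ | $(1,1)$ | 0.414 | 0.414 |
| $4\times4$ without corners | $(3/2,1/2)$ | 0.086 | 0.167 |
| $8\times8$ octagon | $(7/2,3/2)$ | 0.036 | 0.308 |
| $25\times25$ octagon | $(12,5)$ | 0.021 | 1.000 |

*Table 1. First-order error coefficients of some small windows.*

The 12-pixel window in the third row improves on the standard window in both columns. The last two rows show that a window tuned to the group angles can be poor at other angles.

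## 5. Conclusion

In this work, we determined how far the choice of window can reduce the first-order equivariance error of max pooling. The sharp floor at arbitrary angles is $Gh/8$. For finite groups that do not preserve the grid, the optimal exponent in the window radius is $1$ or $1/3$. The factor $R^{o(1)}$ in the last case remains undetermined. The results concern worst-case equivariance, and we make no claim about the denoising quality of trained networks.

---

# Supplementary Material

## A. Preliminaries

**Proof of Lemma 1.** Put $y=B^{-1}x$ and $A'=B^{-1}A$. Then $M[\pi_Be](x,A)$ and $\pi_B[Me](x,A)$ are the maxima of $w\mapsto e(y+hw,A')$ over $B^{-1}W_A$ and over $W_{A'}$, respectively.

Replacing $e(\cdot,A')$ by its linearization at $y$ changes each maximum by at most $HR^2h^2/2$. The convex hulls of the two sets are $A'P_k$ and $A'P_l$, where $A=\omega^{-k}$ and $A'=\omega^{-l}$. The linearized maxima therefore differ by $h\|\nabla e(y,A')\|$ times a value of $s_{P_k}-s_{P_l}$.

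For affine $e$ there is no remainder, and the indices $k,l$ and the gradient direction can be chosen freely. In the scalar case, the difference of support functions is $s_W(\varphi+\theta)-s_W(\varphi)$. Its largest absolute value over $\varphi$ and $\theta$ is $\delta(W)$. ∎

Let $L$ be a rotated copy of $\mathbb Z[i]$ and let $v\in L$ be primitive. We call the lines $\langle x,v\rangle\in\mathbb Z$ the *$v$-lines*. Each of them meets $L$ in a progression with spacing $|v|$.

**Lemma 2.** *For $q\ge2$ and any $\psi$, there is a primitive $v\in L$ with $|v|\le q$ whose angle $\gamma$ with $u_\psi$ satisfies $\gamma\le\pi/2$ and $|v|\gamma\le\pi/q$.*

*Proof.* The closed rectangle $|\langle v,u_\psi\rangle|\le q/2$, $|\langle v,iu_\psi\rangle|\le2/q$ has area $4$. By Minkowski's theorem it contains a nonzero lattice vector, and hence a primitive one. Choose its sign so that $\gamma\le\pi/2$, and use $\gamma\le(\pi/2)\sin\gamma$. ∎

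Put $T=\operatorname{lcm}(4,t)$. Then $2d$ is Euler's totient of $T$, which gives:

- $d=1$ for $t\in\{1,2,4\}$;
- $d=2$ for $t\in\{3,6,8,12\}$;
- $d\ge4$ for all other $t$, with equality exactly for $t\in\{5,10,16,20,24\}$.

When $d=1$, the $3\times3$ window proves Theorem 2(1). In Sections C and D we assume $d\ge2$.

## B. Proof of Theorem 1

**Lower bound.** Let $P=\operatorname{conv}W$, $r=\min s_W$, and $\rho=\max s_W=\max_W|w|$. Since $W$ has two points, $\rho\ge1/2$.

Suppose that $\delta=\rho-r\le1/8$. Then $r>0$, so $P$ contains the disc of radius $r$ about $0$. Write $r/\rho=\cos\chi$. Since $r/\rho\ge3/4$, we have $0<\chi<\pi/4$.

Each edge lies in the disc of radius $\rho$, on a line at distance at least $r$ from $0$. Its length is therefore at most $2\rho\sin\chi$.

If $\psi$ is an outer normal angle at a vertex $p$, then $|p|\cos(\psi-\arg p)\ge r$. Hence $|\psi-\arg p|\le\chi$, and the normal cone at each vertex has opening at most $2\chi$.

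Let $p$ be the uppermost of the rightmost vertices, and let $p'$ be the next vertex counterclockwise. The edge $pp'$ has normal angle $\psi\in(0,2\chi]$. The number $\operatorname{Re}(p-p')$ is a positive integer, so
$$1\le|p-p'|\sin\psi\le2\rho\sin\chi\sin2\chi=4\delta\cos\chi\,(1+\cos\chi)<8\delta .$$
This contradicts $\delta\le1/8$.

**Upper bound.** Fix $\eta\in(0,1)$ and put $q=2/\eta$. By simultaneous Dirichlet approximation, there are arbitrarily large $r$ such that $r|v|$ is within $\eta$ of an integer for every primitive $v\in\mathbb Z[i]$ with $|v|\le q$.

Given $\varphi$, take $v$ and $\gamma$ from Lemma 2. Parametrize the tangent line to the circle of radius $r$ by $x(y)=(r\pm iy)u_\varphi$, with the sign chosen so that
$$\langle x(y),v\rangle=|v|(r\cos\gamma+y\sin\gamma).$$
There are two cases.

- If $\sqrt r\sin\gamma\ge1$, this expression is an integer for some $|y|\le\sqrt r/2$.
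- Otherwise, take $y=r\tan(\gamma/2)$. The expression equals $r|v|$. Since $\cos\gamma\ge1-1/r$, we also have $|y|\le\sqrt r/(1+\cos\gamma)\le\sqrt r/2+1$.

In both cases $x(y)$ is within $\eta$ of a $v$-line. Project it onto that line, and move at most $|v|/2$ along the line to a lattice point $z$. The line makes angle $\gamma$ with the tangent, so
$$|\langle z,u_\varphi\rangle-r|\le\eta+\frac{\pi}{2q}\le2\eta,\qquad |\langle z,iu_\varphi\rangle|\le\frac{\sqrt r}{2}+q+2 .$$
For large $r$, uniformly in $\varphi$,
$$|z|\le r+2\eta+\frac{(\sqrt r/2+q+2)^2}{2r}\le\rho:=r+\frac18+3\eta .$$
The digital disc $W$ of radius $\rho$ thus satisfies $r-2\eta\le s_W\le\rho$. Hence $\delta(W)\le1/8+5\eta$, and $\eta$ was arbitrary. ∎

## C. Lower Bounds in Theorem 2

The polygons $P_k$ are close to one another, but their vertices lie in translates of different lattices $L_k=\omega^k\mathbb Z[i]$. We use this to find vectors that nearly belong to all these lattices at once. The next two lemmas limit how often such vectors can occur.

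### C.1. Two Lemmas

**Lemma 3.** *Let $z_k\in L_k$ for $0\le k<d$, not all zero. If $|z_0|\le X$ and $|z_k-z_0|\le Y$ for all $k$, where $0<Y\le X$, then $XY^{d-1}\gtrsim1$.*

*Proof.* Put $m_k=\omega^{-k}z_k\in\mathbb Z[i]$. The elements $\omega^{-k}$, $0\le k<d$, form a basis of $\mathbb Q(i,\omega)$ over $\mathbb Q(i)$. Hence there is a unique $x\ne0$ in this field with $\operatorname{Tr}(\omega^{-k}x)=m_k$ for all $k$. Expanding $x$ in the dual basis shows that $Dx$ is an algebraic integer, for a positive integer $D$ depending only on $t$.

Summing over the $d$ embeddings $\sigma$ that fix $i$, we have
$$\sum_\sigma\sigma(\omega)^{-k}\sigma(x)=\omega^{-k}z_0+O(Y),\qquad 0\le k<d .$$
Inverting this fixed Vandermonde system gives $x=z_0+O(Y)$, and $\sigma(x)=O(Y)$ for $\sigma\ne\mathrm{id}$. The product $\prod_\sigma\sigma(Dx)$ is a nonzero Gaussian integer, so its modulus is at least $1$. ∎

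For $\alpha>0$, define the real-linear map
$$\Phi_\varphi z=\alpha^{-1/2}\langle z,u_\varphi\rangle+i\,\alpha^{1/2}\langle z,iu_\varphi\rangle .$$
It acts on $\mathbb C^d$ coordinatewise.

**Lemma 4.** *There are $C,\gamma_0>0$, depending only on $d$, with the following property. Let $\Gamma\subset\mathbb C^d$ be a lattice whose shortest nonzero vector has length $\lambda$. For all $\alpha,\ell>0$, the set of $\varphi\in[0,2\pi)$ for which $\Phi_\varphi\Gamma$ has a nonzero vector of length at most $\ell$ has measure at most $C(\ell/\lambda)^{\gamma_0}$.*

*Proof.* Scale so that $\lambda=1$. By rotating $\Gamma$, it suffices to treat $|\varphi|<\pi/4$. Put $\tau=\tan\varphi$ and $J(\tau)z=\Phi_0((1-i\tau)z)$, so that $\Phi_\varphi=\cos\varphi\cdot J(\tau)$.

Let $\Delta\subset\Gamma$ have rank $k\ge1$, and let $w$ be the exterior product of a basis of $e^{-i\pi/4}\Delta$. Minkowski's theorem gives $\|w\|\gtrsim1$.

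We have $\Phi_0(iz)=i\Phi_0^{-1}z$. The covolumes of $J(1)\Delta$ and $J(-1)\Delta$ are therefore $2^{k/2}\|\Phi_0w\|$ and $2^{k/2}\|\Phi_0^{-1}w\|$. Since $\Phi_0$ is symmetric,
$$\|w\|^2=\langle\Phi_0w,\Phi_0^{-1}w\rangle\le\|\Phi_0w\|\,\|\Phi_0^{-1}w\| .$$
So one of the two covolumes is $\gtrsim1$, uniformly in $\alpha$. Quantitative non-divergence now applies to $J$. Finally, $\cos\varphi\ge2^{-1/2}$ and $|d\varphi|\le|d\tau|$. ∎

### C.2. Proof of the Lower Bounds

Let $\mathcal W$ have radius at most $R$, and put $\varepsilon=\max\{\varepsilon(\mathcal W),R^{-2}\}$. For large $R$, it suffices to prove the stated lower bounds for $\varepsilon$. We may assume $\varepsilon\le1$.

Let $x_k(\varphi)$ be a vertex of $P_k$ that maximizes $\langle\cdot,u_\varphi\rangle$. Let $\mu$ be the measure on the circle that places the length of each edge of $P_0$ at its outer normal angle. If $P_0$ is a segment, count both sides.

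The total mass of $\mu$ is at most $2\pi R$. Every closed half-circle has mass at least $1$, because the edge vectors sum to zero and each has length at least $1$. Write $m(\varphi,\alpha)=\mu([\varphi-\alpha,\varphi+\alpha])$.

**Step 1: a scale for each direction.** Put $\alpha_j=\pi2^{-j}$. Let $j(\varphi)$ be the least $j\ge1$ with $m(\varphi,\alpha_j)\le\varepsilon/\alpha_j$. The value $j=1$ is impossible, so $\alpha=\alpha_{j(\varphi)}$ satisfies
$$m(\varphi,\alpha)\le\frac{\varepsilon}{\alpha},\qquad m(\varphi,2\alpha)>\frac{\varepsilon}{2\alpha}.\tag{1}$$
The second inequality gives $j(\varphi)\lesssim\log R$.

The boundary path from $x_0(\varphi)$ to $x_0(\varphi\pm\alpha)$ consists of edges whose normals are within $\alpha$ of $\varphi\pm\alpha$. Its length is at most $m(\varphi,\alpha)$. Hence
$$s_{P_0}(\varphi\pm\alpha)\le\langle x_0(\varphi),u_{\varphi\pm\alpha}\rangle+\varepsilon .$$
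Put $y=x_k(\varphi)-x_0(\varphi)$. It follows that $\langle y,u_{\varphi\pm\alpha}\rangle\le2\varepsilon$. We also have $|\langle y,u_\varphi\rangle|\le\varepsilon$, so $|\langle y,iu_\varphi\rangle|\sin\alpha\le3\varepsilon$. In summary,
$$|\langle x_k(\varphi)-x_0(\varphi),u_\varphi\rangle|\le\varepsilon,\qquad |x_k(\varphi)-x_0(\varphi)|\lesssim\varepsilon/\alpha.\tag{2}$$

**Step 2: coarse scales.** Fix an absolute constant $j_0$ such that $j^{-2}\ge80\alpha_j$ for all $j>j_0$.

Suppose that the set $\{\varphi:j(\varphi)\le j_0\}$ has measure greater than $\pi$. A normal cone has opening at most $\pi$, so this set contains $\varphi,\varphi'$ with $x_0(\varphi)\ne x_0(\varphi')$. Apply Lemma 3 to $z_k=x_k(\varphi)-x_k(\varphi')$. By (2), we may take $X\asymp R$ and $Y\asymp\varepsilon$. This gives $R\varepsilon^{d-1}\gtrsim1$, which implies the required bound for $d=2$ and for $d\ge4$.

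Otherwise, since $\sum j^{-2}<\pi$, there is $j>j_0$ for which the set $U=\{\varphi:j(\varphi)=j\}$ has measure at least $\kappa:=j^{-2}$. Fix this $j$ and put $\alpha=\alpha_j$. Integrating the second inequality of (1) over $U$ gives
$$\kappa\varepsilon\le16\pi R\alpha^2.\tag{3}$$

**Step 3: many nearly common vectors.** Partition the circle into $N=\lfloor\kappa/(10\alpha)\rfloor\ge8$ half-open arcs of equal length $b$. Then $b\le\pi/4$ and $b\lesssim\alpha/\kappa$. Call an arc $I$ *good* if
$$|U\cap I|>5\alpha\qquad\text{and}\qquad\mu(I)\le8\pi Rb/\kappa .$$
The arcs that fail the first condition contain at most $5\alpha N\le\kappa/2$ of the measure of $U$. The arcs that fail the second have total length at most $\kappa/4$. So the good arcs have total length at least $\kappa/4$.

In a good arc $I$, choose $\varphi_1<\varphi_2<\varphi_3$ in $U$ with both gaps greater than $2\alpha$. Put
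$$z_k=x_k(\varphi_3)-x_k(\varphi_1)\in L_k .$$
By (1) at $\varphi_2$, some edge normal lies strictly between $\varphi_1$ and $\varphi_3$. Thus $z_0$ is a nonempty sum of edge vectors with normals in $I$, and $z_0\ne0$.

For every $\varphi\in I$, we have
$$|z_0|\le\mu(I)\lesssim R\alpha\kappa^{-2},\qquad |\langle z_0,u_\varphi\rangle|\le b\,\mu(I)\lesssim R\alpha^2\kappa^{-3}.$$
By (2), we also have
$$|z_k-z_0|\lesssim\varepsilon/\alpha,\qquad |\langle z_k-z_0,u_\varphi\rangle|\lesssim\varepsilon+b\varepsilon/\alpha\lesssim\varepsilon/\kappa .$$
Consequently $|\Phi_\varphi z_0|\le X$ and $|\Phi_\varphi(z_k-z_0)|\le Y$, where
$$X=16\pi C_1R\alpha^{3/2}\kappa^{-3},\qquad Y=C_1\varepsilon\alpha^{-1/2}\kappa^{-1},$$
and $C_1$ is a large absolute constant. Inequality (3) gives $Y\le X$.

**Step 4: conclusion.** Consider the lattice
$$\Gamma=\Big\{\Big(\frac{z_0}{X},\frac{z_1-z_0}{Y},\dots,\frac{z_{d-1}-z_0}{Y}\Big):z_k\in L_k\Big\},$$
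and let $\lambda$ be the length of its shortest nonzero vector. Lemma 3, applied with $\lambda X$ and $\lambda Y$, gives $\lambda^dXY^{d-1}\gtrsim1$.

By Step 3, the lattice $\Phi_\varphi\Gamma$ has a nonzero vector of length at most $\sqrt d$ for a set of $\varphi$ of measure at least $\kappa/4$. Lemma 4 then gives $\lambda\lesssim\kappa^{-1/\gamma_0}$. Therefore
$$XY^{d-1}\gtrsim\kappa^{d/\gamma_0}.$$

If $d=2$, then $XY\asymp R\varepsilon\alpha\kappa^{-4}$. Hence
$$R\varepsilon\gtrsim2^j\,j^{-8-4/\gamma_0}\gtrsim1 .$$

If $d\ge4$, then $Y\le X$ implies $(XY^3)^{d/4}\ge XY^{d-1}$. Since $XY^3\asymp R\varepsilon^3\kappa^{-6}$, we obtain
$$R\varepsilon^3\gtrsim j^{-12-8/\gamma_0}\gtrsim(\log R)^{-12-8/\gamma_0}.\qquad∎$$

## D. Upper Bounds in Theorem 2

### D.1. Regular Polygons

There are $\gtrsim R^2$ Gaussian integers of modulus at most $R/4$. Map each such $z$ to $(\omega z,\dots,\omega^{d-1}z)$ in the torus $(\mathbb C/\mathbb Z[i])^{d-1}$, which has real dimension $2(d-1)$. By pigeonhole, two images are within $O(R^{-1/(d-1)})$ of each other. Let $z$ be the difference of the two integers, so that $1\le|z|\le R/2$.

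Every power of $\omega$ is a $\mathbb Z[i]$-linear combination of $1,\dots,\omega^{d-1}$. Hence every point $\omega^kz$ is within $O(R^{-1/(d-1)})$ of a Gaussian integer.

For large $R$, these Gaussian integers form a window $W$ of radius at most $R$. It is close to an $S$-invariant set, so the Hausdorff distances between the finite sets satisfy
$$d_H(W,\omega^kW)\lesssim R^{-1/(d-1)}\quad\text{for all }k.\tag{4}$$
This proves the upper bounds for $d=2$ and $d=4$.

### D.2. Setup for General $t$

It remains to prove the following statement, since $q$ can then be chosen as a suitable power of $R$.

**Proposition 1.** *For all $\eta>0$ and $q\ge2$, there is a window $W\subset\mathbb Z[i]$ of radius $\lesssim q^{3+\eta}$ such that $\|s_W-s_{\omega^kW}\|_\infty\le13/q$ for all $k$.*

We build an exactly symmetric convex polygon $K$ that has a lattice point near its boundary in every direction. The difficult directions are those of short lattice vectors. There we adjust edge lengths so that a vertex of $K$ lies near a lattice line.

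Put $\zeta=e^{2\pi i/T}$, and let $\mathcal L$ be the family of lattices $\zeta^k\mathbb Z[i]$. This family is invariant under the dihedral group $D_T$ generated by $\zeta$ and complex conjugation.

Let $\mathcal F$ be the set of arguments of primitive vectors of length at most $q$ in lattices of $\mathcal L$. For $\theta\in\mathcal F$, let $a(\theta)\in[1,q]$ be the least length of such a vector with argument $\theta$. Distances between angles are measured on the circle.

Call a real number $y$ *admissible for $\theta$* if it is within $1/q$ of both $a(\theta)^{-1}\mathbb Z$ and $(\sqrt2\,a(\theta))^{-1}\mathbb Z$.

**Lemma 5.** *Let $\theta\in\mathcal F$ and $a=a(\theta)$.*

1. *A primitive vector of argument $\theta$ in a lattice of $\mathcal L$ has length $a$ or $\sqrt2\,a$.*
2. *Every closed interval of length $6q/a^2$ contains a number admissible for $\theta$.*

*Proof.* Suppose that $L\in\mathcal L$ and $\zeta^kL$ contain parallel nonzero vectors. Then $\zeta^k$ is a real multiple of an element of $\mathbb Q(i)$. So $\zeta^{2k}\in\mathbb Q(i)$, and $\zeta^{2k}$ is a power of $i$. Thus $\zeta^kL$ is either $L$ or $(1+i)L/\sqrt2$. Since $2L\subset(1+i)L\subset L$, the lengths of parallel primitive vectors in $L$ and $\zeta^kL$ have ratio $1$ or $2^{\pm1/2}$. This proves (1).

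For (2), consecutive convergents of $\sqrt2$ have denominators in ratio less than $3$. Choose a convergent $p/n$ with $2q/a\le n\le6q/a$. Since $|\sqrt2-p/n|<n^{-2}$, any $n$ consecutive integers include an $m$ for which $m\sqrt2$ is within $2/n\le a/q$ of an integer. Then $y=m/a$ is admissible. ∎

Define
$$\nu(\psi)=\min\Big\{q^{-2},\ \min_{\theta\in\mathcal F}\frac{a(\theta)|\psi-\theta|}{q}\Big\},$$
$$\beta(\theta)=\frac14\min\Big\{q^{-2},\ \min_{\theta'\in\mathcal F\setminus\{\theta\}}\frac{a(\theta')|\theta-\theta'|}{q}\Big\}.$$
The function $\nu$ is $1$-Lipschitz. The *zone* of $\theta\in\mathcal F$ is the interval $(\theta-\beta(\theta),\theta+\beta(\theta))$. Different zones have disjoint closures.

At an endpoint $\psi$ of the zone of $\theta$, the definitions give
$$\frac{a(\theta')|\psi-\theta'|}{q}\ge3\beta(\theta)\quad(\theta'\ne\theta),\qquad \nu(\psi)=\frac{a(\theta)\beta(\theta)}{q}.\tag{5}$$

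**Lemma 6.** *For every $\eta>0$,*
$$\Sigma:=\sum_{\theta\in\mathcal F}\frac{q}{a(\theta)^2\beta(\theta)}\lesssim q^{3+\eta}.$$

*Proof.* Bound the reciprocal of the minimum in $\beta$ by a sum of reciprocals, and use $a(\theta')\le q$. This gives
$$\Sigma\le4q^3\sum_\theta\frac1{a(\theta)^2}+4q^3\sum_{\theta\ne\theta'}\frac{1}{a(\theta)^2a(\theta')^2|\theta-\theta'|}.$$
The first sum is $O(\log q)$.

For the second sum, write the shortest vectors with arguments $\theta$ and $\theta'$ as $\zeta^kv$ and $\zeta^{k'}v'$, with $v,v'\in\mathbb Z[i]$. Put $g=v'\bar v$ and $\xi=\zeta^{k'-k}$. Then
$$|g|=a(\theta)a(\theta')\le q^2,\qquad |\theta-\theta'|=|\arg(\xi g)| .$$
By the divisor bound, each pair $(\xi,g)$ arises $O(q^\eta)$ times.

If $\xi g$ is real, then $|\theta-\theta'|=\pi$. These terms contribute $O(q^\eta\log q)$ in total. Every other term is at most $1/(|g|\,|\operatorname{Im}(\xi g)|)$.

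We claim that, for $X\ge1$,
$$\sum_{|g|\le2X,\ \operatorname{Im}(\xi g)\ne0}\frac1{|\operatorname{Im}(\xi g)|}\lesssim X^{1+\eta}\log(2X).$$
There are two cases.

- Suppose $\operatorname{Re}\xi$ and $\operatorname{Im}\xi$ are linearly dependent over $\mathbb Q$. Then the values $\operatorname{Im}(\xi g)$ lie in a fixed discrete subgroup of $\mathbb R$. Each value has size at most $2X$ and occurs $O(X)$ times.
- Otherwise, apply Roth's theorem to differences. The $O(X^2)$ values, including the value at $g=0$, are separated by $\gtrsim X^{-1-\eta}$.

In either case, a harmonic sum proves the claim. Summing over the dyadic ranges $X\le|g|<2X$ shows that the second sum is $\lesssim q^{3\eta}(\log q)^2$. Since $\eta$ is arbitrary, the lemma follows. ∎

### D.3. Proof of Proposition 1

**Step 1: edge directions.** Remove all zones from $[0,\pi/T]$. We have $0\in\mathcal F$. By reflection symmetry and disjointness of the zones, a zone can contain $0$ or $\pi/T$ only if it is centred there. What remains is a finite union of closed intervals, on which $\nu>0$.

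In each interval, start at the left endpoint and take steps $\psi\mapsto\psi+\nu(\psi)/2$. Shorten the last step so that it ends at the right endpoint. List all the points obtained as $\psi_1<\dots<\psi_N$, and put
$$\ell_n^0=\frac{3}{q\,\nu(\psi_n)}.$$

We bound $\sum_n\ell_n^0$. Along any step, $\nu$ changes by a factor of at most $2$. So for a full step starting at $\psi_n$, we have $\ell_n^0\lesssim\int d\psi/(q\nu^2)$, with the integral taken over that step. Over the complement of the zones in $[0,\pi/T]$,
$$\int\frac{d\psi}{q\nu^2}\le q^3+\sum_{\theta\in\mathcal F}\int_{|\psi-\theta|\ge\beta(\theta)}\frac{q\,d\psi}{a(\theta)^2|\psi-\theta|^2}\le q^3+2\Sigma .$$

It remains to count the last two points of each interval. If the right endpoint is $\theta-\beta(\theta)$, then (5) bounds their contribution by a constant times
$$\frac1{a(\theta)\beta(\theta)}\le\frac{q}{a(\theta)^2\beta(\theta)} .$$
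If the right endpoint is $\pi/T$, it lies outside all zones, and so $1/(q\nu(\pi/T))\le q+\Sigma$.

Altogether, Lemma 6 gives
$$\Lambda:=\sum_n\ell_n^0+12\Sigma\lesssim q^{3+\eta}.$$

**Step 2: the polygon.** By Lemma 5, choose $p_0>\Lambda/\sin(\pi/T)$ that is admissible for $\theta=0$ and satisfies $p_0\lesssim q^{3+\eta}$. Define successively
$$p_n=p_{n-1}+\ell_n\,iu_{\psi_n}.$$

Take $\ell_n=\ell_n^0$ unless $\psi_n=\theta-\beta(\theta)$ for some $\theta\in\mathcal F$. In that case, $\langle p_n,u_\theta\rangle$ increases with $\ell_n$ at rate $\sin\beta(\theta)\ge\beta(\theta)/2$. By Lemma 5, we can choose
$$\ell_n^0\le\ell_n\le\ell_n^0+\frac{12q}{a(\theta)^2\beta(\theta)}$$
so that $\langle p_n,u_\theta\rangle$ is admissible for $\theta$.

The path $p_0,\dots,p_N$ has length at most $\Lambda$. It therefore stays in the sector $0\le\arg z<\pi/T$. Join $p_N$ to its mirror image in the line of angle $\pi/T$, and take all images under $D_T$.

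The edge directions of the resulting closed curve turn monotonically through $2\pi$. It thus bounds a convex, $D_T$-invariant polygon $K$ of radius $\lesssim q^{3+\eta}$.

**Step 3: lattice points near the boundary.** We claim that for every $L\in\mathcal L$ and every $\varphi\in[0,\pi/T]$, there is $z\in L$ with
$$\operatorname{dist}(z,K)\le5/q,\qquad\langle z,u_\varphi\rangle\ge s_K(\varphi)-8/q.\tag{6}$$

Put $\psi_0=0$ and $\psi_{N+1}=\pi/T$. Choose a nondegenerate interval $[\psi_n,\psi_{n+1}]$ containing $\varphi$. Then $p=p_n$ is a support point of $K$ in direction $\varphi$.

Let $F$ be the edge $[p_{n-1},p_n]$ if $n\ge1$, and the edge $[p_0,p_1]$ if $n=0$. Let $\psi$ be its normal angle. One of the following holds.

- **(a)** The interval is a step, and $|\varphi-\psi|\le\nu(\psi)$.
- **(b)** The interval is the closure of the zone of some $\theta$, or half of it. Then $\psi$ is an endpoint of that zone, $|\varphi-\psi|\le2\beta(\theta)$, and $\langle p,u_\theta\rangle$ is admissible for $\theta$.

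In both cases $|\varphi-\psi|\le q^{-2}$.

Apply Lemma 2 to $L$ and $\psi$, obtaining $v$ and $\gamma$. Put $\theta'=\arg v\in\mathcal F$. Then
$$|v|\gamma\ge a(\theta')\gamma\ge q\nu(\psi)>0 .$$
We now find a point $x\in F$, within $1/q$ of a $v$-line, such that
$$|x-p|\le\frac{2}{q\nu(\psi)},\qquad|x-p|\,|\varphi-\psi|\le\frac2q.\tag{7}$$

If (b) holds and $\theta'=\theta$, take $x=p$. It is within $1/q$ of a $v$-line by admissibility and Lemma 5(1).

In all other cases we have $|\varphi-\psi|\le|v|\gamma/q$. This follows from the preceding display in case (a), and from (5) in case (b). Along $F$, the function $\langle\cdot,v\rangle$ changes at rate $|v|\sin\gamma\ge|v|\gamma/2$. So $F$ meets a $v$-line at a point $x$ with $|x-p|\le2/(|v|\gamma)$, and (7) follows.

The edge $F$ has length at least $3/(q\nu(\psi))$, and $1/(q\nu(\psi))\ge q$. Hence $F$ continues beyond $x$, away from $p$, for a distance of at least $q$.

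Project $x$ onto the nearby $v$-line. That line has a direction making angle $\gamma$ with the continuation of $F$. Move in this direction by a distance $\lambda\in[0,|v|]$ to a point $z\in L$. Let $x'\in F$ be the point at distance $\lambda$ beyond $x$. Then
$$|z-x'|\le\frac1q+|v|\gamma\le\frac5q,$$
$$s_K(\varphi)-\langle x',u_\varphi\rangle=|x'-p|\sin|\varphi-\psi|\le\frac2q+\frac{q}{q^2}=\frac3q .$$
These two estimates prove (6).

**Step 4: the window.** Both $K$ and $\mathcal L$ are $D_T$-invariant. Hence (6) holds for $L=\mathbb Z[i]$ and every $\varphi$. Define
$$W=\{z\in\mathbb Z[i]:\operatorname{dist}(z,K)\le5/q\}.$$
Then
$$s_K-8/q\le s_W\le s_K+5/q .$$
Since $\omega K=K$, the same inequalities hold for each $\omega^kW$. This proves Proposition 1 and completes the proof of Theorem 2. ∎

## E. Proofs of the Corollaries

**Proof of Corollary 1.** The lower bound follows from Theorem 2 and the affine case of Lemma 1, which has no remainder term.

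For $t\in\{1,2,4\}$, the $3\times3$ window has zero error. For $t\in\{3,6,8,12\}$, use the window of Section D.1. The maxima of a $G$-Lipschitz function over two finite sets differ by at most $G$ times their Hausdorff distance. By (4), the error is therefore $\lesssim Gh/R=Gh^2$. ∎

**Proof of Corollary 2.** Use radial filters supported so close to the origin that they read only the central pixel. Normalize them so that the lifting layer copies the image to all orientations, the intermediate layers act as the identity, and the output layer averages the orientations. Give the skip connections weight zero.

Take the input $c+G\langle x,u_\varphi\rangle$, with $c$ large enough to make it positive on the receptive field. Every ReLU then acts as the identity. The pooling layers add the constant $Gh\,s_W(\varphi)$, where $W$ is the total window. Bilinear upsampling reproduces affine functions.

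Away from the image boundary, the output is therefore the input plus $Gh\,s_W(\varphi)$. The equivariance error at angle $\theta$ is exactly
$$Gh\,|s_W(\varphi+\theta)-s_W(\varphi)| .$$
Maximize over $\varphi$ and $\theta$, and apply Theorem 1 to obtain the first statement. Restricting $\theta$ to the angles $2\pi k/t$ and using the definition of $E_t(R)$ gives the second. ∎
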